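# On the estimation of buffered double autoregressive models without a discontinuity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian quasi-maximum likelihood estimator (QMLE) of the buffered double autoregressive (BDAR) model is known to have $n$-consistent boundaries under four requirements: a buffer of positive width, discontinuity over the whole buffer, $V$-uniform ergodicity, and a finite fourth moment of the series. This paper develops the theory without them. We keep a compact parameter space with positive variance coefficients, and innovations with a finite fourth moment and a positive continuous density. An explicit rate is obtained for each boundary. It holds uniformly over every family of models with tight marginal laws, so the buffer and the difference between the regimes may shrink with $n$. Under a smoothness condition on the innovation density, the rate is locally minimax. We also derive the limit law for every fixed stationary model with distinct regimes, interior coefficients and boundaries inside the search interval. A buffer of positive width then always gives rate $n$. If the model is continuous at a boundary, the limiting compound Poisson process has ties, and these are broken by the Gaussian limit of the coefficient estimator. A buffer of zero width gives rate $n$, $n^{1/3}$ or $n^{1/5}$.

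*Some key words:* Buffered threshold model; Compound Poisson process; Double autoregressive model; Minimax rate.

## 1 Introduction

A buffered time series keeps its current regime for as long as a signal stays in a zone $(r_L,r_U]$. Suppose that $r_L$ is slightly misplaced and that the two regimes happen to agree at $r_L$. An observation misclassified there costs almost nothing. The fitted model remembers the mistake, however, and carries it into parts of the zone where the regimes disagree. The buffer therefore supplies information about its own boundaries. This paper measures that information.

The buffered mechanism is due to Li, Guan, Li and Yu (2015), and Liu (2018) combined it with the double autoregressive model of Ling (2004, 2007). Liu's Theorems 3 and 4 state that the estimated coefficients are asymptotically normal and that each estimated boundary converges at rate $n$ to the smallest minimizer of a compound Poisson process. They require the four conditions listed in the abstract. Limits of this type go back to Chan (1993). For threshold double autoregressions without a buffer, see Li, Ling and Zakoïan (2015), Li, Ling and Zhang (2016) and Yang and Ling (2017).

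For threshold regression without a buffer, other cases have been treated one at a time. Hansen (2000) studied a diminishing jump. Chan and Tsay (1998) obtained rate $\sqrt n$ at a kink when continuity is imposed. Hidalgo, Lee and Seo (2019) obtained rate $n^{1/3}$ when it is not, and Hidalgo, Lee, Lee and Seo (2023) gave a cube-root lower bound. To our knowledge, there is no result for a buffered model that is continuous at a boundary or whose buffer shrinks to a point.

We give one rate formula covering jumps, kinks, vanishing effects and all buffer widths (Theorem 1), together with a matching lower bound (Theorem 2). For fixed stationary models we then find the limit laws (Theorems 3 and 4), of which Liu's is a special case. Like Liu's theorems, ours need positive variance coefficients, so the homoscedastic buffered autoregression is not covered. That this positivity can replace moment conditions on the series is an observation of Ling (2004, 2007).

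Section 2 recalls the model. Section 3 defines the estimator and states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2 Buffered double autoregressive models

Put $Y_{t-1}=(1,y_{t-1},\dots,y_{t-p})'$ and $X_{t-1}=(1,y_{t-1}^2,\dots,y_{t-p}^2)'$. The BDAR($p$) model is

$$
y_t=\begin{cases}\phi_1'Y_{t-1}+\varepsilon_t\sqrt{\alpha_1'X_{t-1}},&R_t=1,\\ \phi_2'Y_{t-1}+\varepsilon_t\sqrt{\alpha_2'X_{t-1}},&R_t=0,\end{cases}
\qquad
R_t=\begin{cases}1,&y_{t-d}\le r_L,\\0,&y_{t-d}>r_U,\\R_{t-1},&\text{otherwise.}\end{cases}\tag{2.1}
$$

Write $\lambda_i=(\phi_i',\alpha_i')'$, $\lambda=(\lambda_1',\lambda_2')'$, $r=(r_L,r_U)$ and $\theta=(\lambda,r,d)$. For given $a<b$, the parameter space is

$$\Theta=\Lambda\times\{a\le r_L\le r_U\le b\}\times\{1,\dots,d_{\max}\}.$$

With $m=\max(p,d_{\max})$, the state $S_t=(y_t,\dots,y_{t-m+1},R_t)$ is a Markov chain. Let $\mathcal F_t=\sigma(S_0,\varepsilon_1,\dots,\varepsilon_t)$. Denote by $\mu_t$, $h_t$ and $f_t(\cdot)$ the conditional mean, variance and density of $y_t$ given $\mathcal F_{t-1}$.

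The true parameter is $\theta_0=(\lambda_0,r_0,d_0)\in\Theta$. The true width is $w=r_{0U}-r_{0L}\ge0$, and the difference between the regimes is

$$\Delta=\lambda_{01}-\lambda_{02}=(\Delta\phi_0,\dots,\Delta\phi_p,\Delta\alpha_0,\dots,\Delta\alpha_p)'.$$

The separation of the regimes when $y_{t-d_0}=y$ is described by the vector polynomial

$$J(y)=\Big(\Delta\phi_0+\Delta\phi_{d_0}y,\ \ \Delta\alpha_0+\Delta\alpha_{d_0}y^2,\ \ (\Delta\phi_j,\Delta\alpha_j)_{1\le j\le p,\ j\ne d_0}\Big),$$

where $\Delta\phi_{d_0}=\Delta\alpha_{d_0}=0$ if $d_0>p$. The model is *continuous at $y$* if $J(y)=0$. Liu's discontinuity condition implies that $J$ has no zero in $[r_{0L},r_{0U}]$. The information supplied by the buffer will be measured by

$$G=\int_{r_{0L}}^{r_{0U}}|J(y)|^2\,dy .$$

## 3 The QML estimator of the BDAR($p$) model

### 3.1 Estimation procedure

We observe $y_{1-m},\dots,y_n$. For $\beta=(\phi',\alpha')'$ put

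$$\ell_t(\beta)=\log\alpha'X_{t-1}+\frac{(y_t-\phi'Y_{t-1})^2}{\alpha'X_{t-1}}.$$

Let $R_t(r,d)$ follow the recursion in (2.1), started from $R_0(r,d)=1$. The symbol $R_t$ alone denotes the true regime. Set $\beta_t(\theta)=\lambda_1$ if $R_t(r,d)=1$, and $\beta_t(\theta)=\lambda_2$ otherwise. The QMLE $\hat\theta=(\hat\lambda,\hat r,\hat d)$ minimizes

$$L_n(\theta)=\sum_{t=1}^n\ell_t\{\beta_t(\theta)\}$$

over $\Theta$. The criterion is a step function of $r$, and we take the lexicographically smallest minimizing $r$.

### 3.2 Asymptotic results

**Assumption 1.** The $\varepsilon_t$, $t\ge1$, are i.i.d. and independent of $S_0$. They have mean zero, variance one, a finite fourth moment and a positive continuous density $f$.

**Assumption 2.** The set $\Lambda$ is compact, and all entries of $\alpha_1$ and $\alpha_2$ are positive on $\Lambda$.

For $B\in\{L,U\}$, with dots denoting derivatives and $1/0=\infty$, define

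$$
s_{nB}=\min\Big\{1,\ \frac1{n\{|J(r_{0B})|^2+G\}},\ \frac1{\{n|\dot J(r_{0B})|^2\}^{1/3}},\ \frac1{\{n|\ddot J|^2\}^{1/5}}\Big\}.\tag{3.1}
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\bar y>0$ there is a constant $C$, depending only on $\bar y$, $f$ and $\Theta$, with the following property. For all $n$, all $\theta_0\in\Theta$, all laws of $S_0$ and all $x\ge1$,*

$$
P\Big(n|\hat\lambda-\lambda_0|^2+\sum_{B}\frac{|\hat r_B-r_{0B}|}{s_{nB}}+n|\Delta|^2\,1(\hat d\ne d_0)>x\Big)\le\frac C{\sqrt x}+2m\sup_tP(|y_t|>\bar y).
$$

Hence $\hat\lambda-\lambda_0=O_p(n^{-1/2})$ and $\hat r_B-r_{0B}=O_p(s_{nB})$, uniformly over any family of models in which the laws of the $y_t$ are tight.

A single strictly stationary model is such a family. So is the set of all $\theta_0$ with

$$\sum_{j=1}^p\big(\max_i|\phi_{ij}|^s+\max_i\alpha_{ij}^{s/2}E|\varepsilon_t|^s\big)\le\varrho,$$

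for fixed $s\in(0,1]$ and $\varrho<1$, provided the initial values have uniformly bounded $s$th moments. Indeed, $E|y_t|^s\le C+\varrho\max_jE|y_{t-j}|^s$ on this set. The condition comes from Liu's Theorem 1(i) and leaves the boundaries unrestricted.

The lower bound needs one more assumption, which normal and Student densities satisfy.

**Assumption 3.** On each compact set of $(u,v)\in\mathbb R\times(0,\infty)$,

$$\int f(x)\log\frac{f(x)}{\sqrt v\,f(u+\sqrt v\,x)}\,dx\le C\{u^2+(v-1)^2\}.$$

**Theorem 2.** *Suppose Assumptions 1 to 3 hold. For every $x>0$ there is $c>0$, depending only on $x$, $f$ and $\Theta$, with the following property. Let $\theta_0,\theta_1\in\Theta$ differ only in $r_B$, by an amount $z$ with $0<|z|\le xs_{nB}$, and let $S_0$ have the same law under both. Then every estimator $\tilde r$ satisfies*

$$\max_{i=0,1}P_{\theta_i}\big(|\tilde r-r_{iB}|\ge|z|/2\big)\ge c.$$

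When the true boundaries stay away from $a$ and $b$, one can lower $r_L$ or raise $r_U$ by a fixed multiple of $s_{nB}$. Thus (3.1) is the local minimax rate.

For the limit laws, $\theta_0$ is fixed.

**Assumption 4.** The chain $\{S_t\}$ is strictly stationary, $\Delta\ne0$, $\lambda_0$ is interior to $\Lambda$, and $a<r_{0L}\le r_{0U}<b$.

By Theorem 1, $P(\hat d=d_0)\to1$. We therefore write $d=d_0$ and $q_t=y_{t-d}$. Put

$$l_t(\lambda)=R_t\ell_t(\lambda_1)+(1-R_t)\ell_t(\lambda_2),\qquad \dot l_t=\nabla l_t(\lambda_0),\qquad\Omega=E\nabla^2l_t(\lambda_0),\qquad\Sigma=E\dot l_t\dot l_t'.$$

Let $Z\sim N(0,\Omega^{-1}\Sigma\Omega^{-1})$. This is the limit law of the coefficient estimator when the boundaries are known.

Let $N_t$ be the number of consecutive values $q_{t+1},q_{t+2},\dots$ that lie in $(r_{0L},r_{0U}]$. The total cost of a misclassification that starts at time $t$ is

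$$\xi_t(\lambda)=\sum_{i=0}^{N_t}\zeta_{t+i}(\lambda),\qquad\zeta_t(\lambda)=(1-2R_t)\{\ell_t(\lambda_1)-\ell_t(\lambda_2)\}.$$

Put $\chi_{tL}=1-R_{t-1}$ and $\chi_{tU}=R_{t-1}$, which are functions of $S_{t-d-1}$, and let

$$\gamma_B=E\{\chi_{tB}f_{t-d}(r_{0B})\}>0.$$

Let $P_B^\pm$ be the law of the process given $\chi_{tB}=1$ and $q_t=r_{0B}\pm0$. Precisely, draw $S_{t-d-1}$ from the stationary law weighted by $\chi_{tB}f_{t-d}(r_{0B})/\gamma_B$ and set $y_{t-d}=r_{0B}$. Then continue (2.1) with fresh innovations, taking $R_t=0$ under $P_B^+$ and $R_t=1$ under $P_B^-$.

Take two Poisson processes on $\mathbb R$ with rates $\gamma_L$ and $\gamma_U$, independent of each other and of $Z$. Give their points independent marks $(N,\xi,\dot\xi)$. A mark is distributed as $(N_t,\xi_t(\lambda_0),\nabla\xi_t(\lambda_0))$, under $P_B^+$ at a positive point and under $P_B^-$ at a negative point.

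Let $\varphi_B(z)$ and $\Psi_B(z)$ be the sums of $\xi$ and of $\dot\xi$ over the points in $(0,z]$ if $z\ge0$, and in $(z,0]$ if $z<0$. For $z=(z_L,z_U)$ put

$$\varphi(z)=\varphi_L(z_L)+\varphi_U(z_U),\qquad\Psi(z)=\Psi_L(z_L)+\Psi_U(z_U).$$

Let $\mathcal Z=\mathbb R^2$ if $w>0$, and $\mathcal Z=\{z_L\le z_U\}$ if $w=0$. Among the minimizers of $\varphi$ on $\mathcal Z$, keep those that minimize $Z'\Psi$. Let $M=(M_L,M_U)$ be the lexicographically smallest of these.

**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold, and either $w>0$ or $J(r_{0L})\ne0$. Then $M$ is well defined and*

$$\big(\sqrt n(\hat\lambda-\lambda_0),\ n(\hat r-r_0)\big)\Rightarrow(Z,M).$$

*(i) If $J$ is nonzero at both boundaries, then $M$ is the smallest minimizer of $\varphi$ on $\mathcal Z$ and is independent of $Z$.*

*(ii) If $w>0$ and $J(r_{0B})=0$, then $M_B$ strictly exceeds the smallest minimizer of $\varphi_B$ with positive probability.*

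Part (i) with $w>0$ is Liu's limit under weaker assumptions. Part (ii) shows that continuity at a boundary preserves the rate $n$ but changes the limit law.

The remaining case is $w=0$ and $J(r_{0L})=0$. Only the first two components $J_1,J_2$ of $J$ can then be nonzero polynomials. There are $\kappa\in\{1,2\}$ and $(c_1,c_2)\ne0$ such that

$$(J_1,J_2)(r_{0L}+x)=(c_1,c_2)x^\kappa+o(|x|^\kappa).$$

The law of $(h_t,\varepsilon_t)$ is the same under $P_B^+$ and $P_B^-$. Writing $E_B$ for its expectation, put

$$
\bar\mu_B=\frac{\gamma_B}{2\kappa+1}E_B\Big(\frac{c_1^2}{h_t}+\frac{c_2^2}{2h_t^2}\Big),\qquad
\sigma_B^2=\frac{\gamma_B}{2\kappa+1}E_B\Big[\Big\{\frac{2c_1\varepsilon_t}{\sqrt{h_t}}+\frac{c_2(\varepsilon_t^2-1)}{h_t}\Big\}^2\Big].
$$

**Theorem 4.** *Suppose Assumptions 1, 2 and 4 hold, $w=0$ and $J(r_{0L})=0$. Then*

$$
\big(\sqrt n(\hat\lambda-\lambda_0),\ n^{1/(2\kappa+1)}(\hat r-r_0)\big)\Rightarrow\Big(Z,\ \operatorname*{argmin}_{z_L\le z_U}\sum_B\big\{\bar\mu_B|z_B|^{2\kappa+1}+\sigma_BW_B(z_B^{2\kappa+1})\big\}\Big),
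$$

*where $W_L$ and $W_U$ are two-sided standard Brownian motions, and $W_L,W_U,Z$ are independent.*

For $\kappa=1$ this is an order-constrained, two-boundary counterpart of Theorem 1 of Hidalgo, Lee and Seo (2019). We do not derive limit laws for parameters that drift with $n$.

## 4 Examples

*A buffer of fixed positive width.* Here $G\asymp|\Delta|^2$, so $s_{nB}\asymp\min\{1,(n|\Delta|^2)^{-1}\}$, wherever the regimes agree.

*A kink at the lower boundary.* Let $p=d_0=1$, let the two conditional variances coincide, and let the conditional means differ by $c(y_{t-1}-r_{0L})$ with fixed $c\neq0$. Then $G\asymp w^3$ and

$$s_{nL}\asymp\min\{n^{-1/3},(nw^3)^{-1}\},\qquad s_{nU}\asymp\min\{n^{-1/3},(nw^2)^{-1}\}.$$

The upper boundary beats the cube-root rate once $w\gg n^{-1/3}$. The lower boundary does so only when $w\gg n^{-2/9}$.

*Asymmetric volatility.* Let $p=d_0=1$ and $r_{0L}=0$, and let only the coefficient of $y_{t-1}^2$ change between the regimes, by a fixed amount. Then

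$$s_{nL}\asymp\min\{n^{-1/5},(nw^5)^{-1}\},\qquad s_{nU}\asymp\min\{n^{-1/5},(nw^4)^{-1}\}.$$

## 5 Appendix

### 5.1 Proof of Theorem 1

**Notation and basic bounds.** The constants $c,C>0$ depend only on $f$, $\Theta$ and $\bar y$. Put $\eta_t=1+\varepsilon_t^2$, and let $\beta_t\in\{\lambda_{01},\lambda_{02}\}$ be the true coefficient vector at time $t$. Define a seminorm $e_t$ by

$$e_t(\beta)^2=\frac{(\phi'Y_{t-1})^2}{|Y_{t-1}|^2}+\frac{(\alpha'X_{t-1})^2}{|Y_{t-1}|^4}.$$

Then $e_t(\beta)\le C|\beta|$ and $e_t(\Delta)\le C|J(y_{t-d_0})|$.

Let $\beta$ and $\tilde\beta$ range over a compact box that contains all admissible $\lambda_i$ and has positive variance coefficients. On this box $\alpha'X_{t-1}\asymp|Y_{t-1}|^2$. Hence $u=(\mu_t-\phi'Y_{t-1})/\sqrt{\alpha'X_{t-1}}$ is bounded, and $v=h_t/\alpha'X_{t-1}$ lies in $[c,C]$. Direct calculation gives

$$\ell_t(\beta)-\ell_t(\beta_t)=K_t(\beta)+2u\sqrt v\,\varepsilon_t+(v-1)(\varepsilon_t^2-1),\qquad K_t(\beta)=v-1-\log v+u^2.\tag{5.1}$$

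It follows that the first three derivatives of $\ell_t$ are bounded by $C\eta_t$, and that

$$
\begin{gathered}
K_t(\beta)\asymp e_t(\beta-\beta_t)^2,\qquad|\ell_t(\beta)-\ell_t(\tilde\beta)|\le C\eta_te_t(\beta-\tilde\beta),\\
|K_t(\beta)-K_t(\tilde\beta)|\le Ce_t(\beta-\tilde\beta)\{e_t(\beta-\beta_t)+e_t(\tilde\beta-\beta_t)\}.
\end{gathered}\tag{5.2}
$$

Since $h_t\ge c$ and $|\mu_t|\le C\sqrt{h_t}$, the event $y_t\in[a,b]$ forces $|\varepsilon_t|\le C$. As $f$ is positive and continuous, there is $\rho\in(0,1)$ such that, for Borel sets $A\subset[a,b]$,

$$E\{\eta_t1(y_t\in A)\mid\mathcal F_{t-1}\}\le C|A|,\qquad P(y_t\in[a,b]\mid\mathcal F_{t-1})\le\rho.\tag{5.3}$$

Define the measure $\nu(dy)=\{|J(y)|^2+G\}\,dy$. Let $A_B=A_B(r)$ be the interval between $r_B$ and $r_{0B}$, open on the left and closed on the right. Put

$$D(\theta)^2=|\lambda-\lambda_0|^2+\begin{cases}\nu(A_L)+\nu(A_U),&d=d_0,\\|\Delta|^2,&d\ne d_0.\end{cases}$$

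All norms on quadratic polynomials on $[0,1]$ are equivalent. With $z=r_B-r_{0B}$, this gives

$$\nu(A_B)\asymp\{|J(r_{0B})|^2+G\}|z|+|\dot J(r_{0B})|^2|z|^3+|\ddot J|^2|z|^5.\tag{5.4}$$

**Decomposition of the criterion.** Fix a delay $d$, not necessarily $d_0$, and write $q_t=y_{t-d}$. For $j\ge0$ and $t\ge m_j:=m+j+3$ put

$$E_{tj}=\{q_t,\dots,q_{t-j+1}\in[a,b],\ q_{t-j}\notin[a,b]\}\in\mathcal F_{t-1}.$$

On $E_{tj}$, the indicator $R_t(r,d)$ is determined by $q_t,\dots,q_{t-j}$, whatever its starting value. Let $\tau=\min\{t\ge m+3:q_t\notin[a,b]\}$. For $t\ge\tau$ exactly one $E_{tj}$ occurs, and for $t<\tau$ none does.

With $\psi_t(\theta)=\ell_t\{\beta_t(\theta)\}-\ell_t(\beta_t)$, we obtain

$$L_n(\theta)-\sum_{t=1}^n\ell_t(\beta_t)=\sum_{t<\tau,\ t\le n}\psi_t(\theta)+\mathcal M_n(\theta)+\mathcal K_n(\theta),\tag{5.5}$$

where

$$
\begin{aligned}
\mathcal M_n(\theta)&=\sum_j\sum_{t=m_j}^n\big[\psi_t(\theta)1_{E_{tj}}-E\{\psi_t(\theta)1_{E_{tj}}\mid\mathcal F_{t-m_j}\}\big],\\
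\mathcal K_n(\theta)&=\sum_j\sum_{t=m_j}^nE\big[K_t\{\beta_t(\theta)\}1_{E_{tj}}\mid\mathcal F_{t-m_j}\big].
\end{aligned}
$$

Both vanish at $\theta_0$. Conditional expectations are computed by integrating out innovations, so they are defined for all $\theta$ at once.

The first term on the right of (5.5) is at most $C\sum_{t<\tau}\eta_t$ in absolute value. Let $U_0$ be the sum of these bounds over the delays. Since $\{t<\tau\}\in\mathcal F_{t-1}$, (5.3) gives $EU_0\le C$.

We need three lemmas. The first is a martingale form of Ossiander's (1987) bracketing inequality; see Nishiyama (2000). Its proof follows van der Vaart (1998, Lemma 19.34). We write $\operatorname{osc}_P$ for the oscillation of a function over a set $P$.

**Lemma 1.** *Let $g_i(\theta)$, $1\le i\le N$, $\theta\in T$, be integrable and adapted to a filtration $(\mathcal G_i)$, and put $\bar g_i=g_i-E(g_i\mid\mathcal G_{i-1})$. Let $\mathcal P_0=\{T\},\mathcal P_1,\dots$ be nested partitions with $|\mathcal P_k|\le e^{Vk}$. Suppose that for each $P\in\mathcal P_k$ there are adapted $F_i(P)\ge\operatorname{osc}_Pg_i$ with*

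$$\sum_iE\{F_i(P)^2\mid\mathcal G_{i-1}\}\le\sigma^24^{-k}.$$

*Put $u_k=\sigma2^{-k}/\sqrt{k+1}$. Then, for every $k_0\ge0$,*

$$E\max_{P\in\mathcal P_{k_0}}\operatorname{osc}_P\sum_i\bar g_i\le C_V\Big[\sigma2^{-k_0}\sqrt{k_0+1}+\sum_iE\,F_i(T)1\{F_i(T)>u_{k_0}\}\Big].$$

*For $k_0=0$ the right side is at most $2C_V\sigma$.*

*Proof.* Freedman's (1975) inequality concerns a martingale with increments bounded by $u$ and predictable variation at most $s^2$. It bounds the probability that the absolute value exceeds $x$ by $2\exp\{-x^2/(2s^2+2ux)\}$. Hence, for $k\ge1$, the largest absolute value among $e^{Vk}$ such martingales has mean at most $C_V(uk+s\sqrt k)$.

By taking minima, we may assume that $F_i(P)$ decreases under refinement. Choose a point in each cell. Let $\pi_k\theta$ be the chosen point of the level-$k$ cell containing $\theta$, and let $F_{ik}$ be the bound attached to that cell. Fix $k_1>k_0$ and put $\iota_i=\min\{k\ge k_0:F_{ik}>u_k\}\wedge k_1$. Then

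$$g_i(\theta)-g_i(\pi_{k_0}\theta)=\sum_{k=k_0+1}^{k_1}\{g_i(\pi_k\theta)-g_i(\pi_{k-1}\theta)\}1(\iota_i\ge k)+\sum_{k=k_0}^{k_1}\{g_i(\theta)-g_i(\pi_k\theta)\}1(\iota_i=k).$$

The $k$th term of the first sum is bounded by $u_{k-1}$ and depends only on the level-$k$ cell. After centring and summing over $i$, its expected supremum is at most $C_V\sigma2^{-k}\sqrt k$.

For $k>k_0$, the $k$th term of the second sum is bounded by $b_i=F_{ik}1(\iota_i=k)\le u_{k-1}$. Its centred sum is therefore bounded by $\sum_i\bar b_i+2\sum_iE(b_i\mid\mathcal G_{i-1})$. The martingale $\sum_i\bar b_i$ is handled as before. The predictable sum is at most $\sigma^24^{-k}/u_k$ for $k<k_1$, and at most $\sqrt N\sigma2^{-k_1}$ for $k=k_1$.

The term with $k=k_0$ is bounded by $F_i(T)1\{F_i(T)>u_{k_0}\}$. Sum over $k$ and let $k_1\to\infty$. The last assertion follows from $F1(F>\sigma)\le F^2/\sigma$. ∎

**Lemma 2.** *For every $\delta>0$, $E\sup_{D(\theta)\le\delta}|\mathcal M_n(\theta)|\le C\sqrt n\,\delta$.*

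*Proof.* Fix $d$, and let $T$ be the set of $\theta$ with this delay and $D(\theta)\le\delta$. For $0<\omega\le1$, call $P\subset T$ an *$\omega$-cell* if the following hold on $P$:

- $\lambda$ varies in a set of diameter at most $C\omega\delta$;
- each $r_B$ varies in an interval $I_B\subset[a,b]$ with $|I_B|\le C\omega^2$;
- if $d=d_0$, then also $\nu(I_B)\le C\omega^2\delta^2$.

The set $T$ is a 1-cell. It has nested partitions into at most $e^{Vk}$ sets that are $2^{-k}$-cells. To construct them, use dyadic cubes for $\lambda$ and cut the range of each $r_B$ into $4^k$ intervals of equal mass. The mass is Lebesgue measure, plus $\nu/\delta^2$ when $d=d_0$.

By (5.2), the oscillation of $\psi_t1_{E_{tj}}$ on an $\omega$-cell $P$ is at most $C\eta_t\Gamma_{tj}(P)$, where

$$\Gamma_{tj}(P)=1_{E_{tj}}\big[\omega\delta+\{\delta+e_t(\Delta)\}\,1\{R_t(r,d)\text{ is not constant on }P\}\big]$$

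is $\mathcal F_{t-1}$-measurable. We claim that

$$E\{\Gamma_{tj}(P)^2\mid\mathcal F_{t-m_j}\}\le C(j+1)\rho^j\omega^2\delta^2.\tag{5.6}$$

Suppose that two points of $P$ give different regimes on $E_{tj}$. Let $i\le j$ be the first index for which $q_{t-i}$ is not in both of their buffers. If $q_{t-i}\notin I:=I_L\cup I_U$, it lies on the same side of both buffers, and the regimes agree. Hence $q_{t-i}\in I$ and $i<j$. Moreover, if $i\ge1$, then $q_t$ lies in the union $W$ of all the buffers arising in $T$.

Let $d=d_0$. Each buffer is contained in $(r_{0L},r_{0U}]\cup A_L\cup A_U$, so $\int_W|J|^2\le G+4\delta^2$. Use $e_t(\Delta)\le C|J(q_t)|$, and apply (5.3) successively to $q_t,q_{t-1},\dots,q_{t-j+1}$. The index $i=0$ contributes at most $C\rho^j\int_I(\delta^2+|J|^2)$. Each index $i\ge1$ contributes at most $C\rho^j|I|(\delta^2+G)$. Both bounds are at most $C\rho^j\{\delta^2|I|+\nu(I)\}$, which proves (5.6).

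If $d\ne d_0$, then $e_t(\Delta)\le C\delta$, and each index contributes at most $C\rho^j\delta^2|I|$. Thus (5.6) holds again.

The zero function belongs to our class when $d=d_0$. When $d\ne d_0$ we adjoin it, as a cell of its own from level 1 onwards. This is allowed because $|\psi_t|\le C\eta_t\delta$ on $T$.

Now fix $j$ and a residue class of $t$ modulo $m_j$. Apply Lemma 1 along this class, with $k_0=0$ and $\sigma^2=Cn(j+1)\rho^j\delta^2$. Summing over the classes and over $j$ proves the lemma, since $\sum_jm_j\{(j+1)\rho^j\}^{1/2}<\infty$. ∎

Let $n_{\bar y}$ be the number of $t\in\{0,\dots,n-1\}$ with $\max_{0\le i<m}|y_{t-i}|\le\bar y$.

**Lemma 3.** *For all $\theta\in\Theta$, $\mathcal K_n(\theta)\ge c\,(n_{\bar y}-m-4)D(\theta)^2$.*

*Proof.* Regard $(y_{t-1},\dots,y_{t-m-2})$ as a point of the cube $Q=[a-1,b+1]^{m+2}$. Let $j\le2$, and suppose that $t-m_j$ is counted in $n_{\bar y}$. Given $\mathcal F_{t-m_j}$, this vector then has a density at least $c$ on $Q$.

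Let $Q_0$ be the part of $Q$ where at least one of $q_t,q_{t-1},q_{t-2}$ lies outside $[a,b]$. If $d\ne d_0$, require also $y_{t-d_0}\notin[a,b]$. On $Q_0$, the fitted and true regimes are functions of the point. By (5.2) it suffices to prove

$$\mathcal I:=\int_{Q_0}e_t\{\beta_t(\theta)-\beta_t\}^2\ge cD(\theta)^2,$$

where the integral is with respect to Lebesgue measure.

We use the following fact. On any fixed box with nonempty interior, the functions $1,x_1,x_2,\dots$ are linearly independent, and so are $1,x_1^2,x_2^2,\dots$.

The regions where $q_t$ and $y_{t-d_0}$ are both below $a$, or both above $b$, give $\mathcal I\ge c|\lambda-\lambda_0|^2$. If $d\ne d_0$, the region $\{q_t<a,\ y_{t-d_0}>b\}$ gives $\mathcal I\ge c|\lambda_1-\lambda_{02}|^2$, and the claim follows.

Let $d=d_0$. By the triangle inequality and the bound just proved, the integral of $e_t(\Delta)^2$ over the misclassified part of $Q_0$ is at most $C\mathcal I$.

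*Direct errors.* The regions $\{q_{t-1}>b,\ q_t\in A_L\}$ and $\{q_{t-1}<a,\ q_t\in A_U\}$ are misclassified. Integrating first over the coordinates other than $q_t$ gives

$$\int_{A_L}|J|^2+\int_{A_U}|J|^2\le C\mathcal I.\tag{5.7}$$

*Inherited errors.* Let $W_0$ be the intersection of the fitted and true buffers. The region $\{q_{t-2}>b,\ q_{t-1}\in A_L,\ q_t\in W_0\}$ is misclassified. Let $J_*$ be the constant vector formed by the components of $J$ after the second. On $Q$ we have $|J(q_t)|^2\le C\{e_t(\Delta)^2+|J_*|^2\}$. Therefore

$$|A_L|\int_{W_0}|J|^2\le C\mathcal I+C|A_L||J_*|^2\le C\mathcal I,$$

where the last step uses $|J_*|\le|J|$ and (5.7). The true buffer is contained in $W_0\cup A_L\cup A_U$, so another use of (5.7) gives $|A_L|G\le C\mathcal I$.

The region $\{q_{t-2}<a,\ q_{t-1}\in A_U,\ q_t\in W_0\}$ gives $|A_U|G\le C\mathcal I$ in the same way. Hence $\nu(A_L)+\nu(A_U)\le C\mathcal I$. ∎

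**Completion of the proof.** Markov's inequality gives $P(n_{\bar y}<n/2)\le2m\sup_tP(|y_t|>\bar y)$. We next show that

$$P\{nD(\hat\theta)^2>x,\ n_{\bar y}\ge n/2\}\le Cx^{-1/2}.\tag{5.8}$$

Since $D$ is bounded, we may assume $n\ge4(m+4)$. On $\{n_{\bar y}\ge n/2\}$, the inequality $L_n(\hat\theta)\le L_n(\theta_0)$, together with (5.5) and Lemma 3, gives

$$c\,nD(\hat\theta)^2\le2U_0+|\mathcal M_n(\hat\theta)|.$$

We have $P(U_0>cx/4)\le C/x$. Off that event, $2^ix<nD(\hat\theta)^2\le2^{i+1}x$ forces $|\mathcal M_n(\hat\theta)|\ge c2^{i-1}x$. By Lemma 2 this has probability at most $C(2^ix)^{-1/2}$. Summing over $i\ge0$ proves (5.8).

Finally, suppose that $nD(\hat\theta)^2\le x$, where $x\ge1$. If $\hat d=d_0$, then (5.4) gives $|\hat r_B-r_{0B}|\le Cxs_{nB}$. If $\hat d\ne d_0$, then $n|\Delta|^2\le x$, so $s_{nB}\ge c/x$ and the same bound holds. The quantity in the theorem is therefore at most $Cx$. Rescaling $x$ finishes the proof. ∎

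### 5.2 Proof of Theorem 2

We may let the estimator use $R_0$ as well. By (5.4), $D(\theta_1)^2\le\delta^2:=C(x+x^5)/n$.

Apply the chain rule to the Kullback–Leibler divergence of the sample law under $\theta_0$ from that under $\theta_1$. By Assumption 3 and (5.2), the conditional divergence at time $t$ is at most $C$ for $t<\tau$. On $E_{tj}$ it is at most $C\Gamma_{tj}(T)^2$, with $T$ as in Lemma 2. Hence (5.6) gives

$$\mathrm{KL}\le C(1+n\delta^2)\le C(1+x+x^5).$$

The Bretagnolle–Huber inequality states that $P_{\theta_0}(A)+P_{\theta_1}(A^c)\ge e^{-\mathrm{KL}}/2$ for every event $A$; see Tsybakov (2009, Chapter 2). Take $A=\{|\tilde r-r_{0B}|\ge|z|/2\}$, and note that $|\tilde r-r_{1B}|\ge|z|/2$ on $A^c$. ∎

### 5.3 Proof of Theorem 3

From now on $d=d_0$, and constants may depend on $\theta_0$ and on the fixed window size $H$ introduced below. We begin with three consequences of Assumptions 1, 2 and 4, which are also used for Theorem 4.

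**(F1)** *For fixed $k$ and uniformly bounded measurable functions $g_n$, the average of $g_n(S_{ik})-Eg_n(S_0)$ over $0\le i<n/k$ tends to zero in probability.*

From any state, and after any number $j\ge m+1$ of steps, the chain has a positive density on $(b,\infty)^m\times\{0\}$. It is thus irreducible and aperiodic. For such a chain with invariant probability $\Pi$, we have $\|P^j(s,\cdot)-\Pi\|_{\mathrm{TV}}\to0$ for $\Pi$-almost every $s$ (Meyn and Tweedie, 1993, Chapter 13). The covariance of $g_n(S_0)$ and $g_n(S_j)$ therefore tends to zero uniformly in $n$. This proves (F1) and shows that the chain is ergodic.

**(F2)** *Let $\mathcal B_n$ be the ball of radius $n^{-1/4}$ about $\lambda_0$. Then $n^{-1}\nabla^2L_n(\cdot,r_0)\to\Omega$ in probability, uniformly on $\mathcal B_n$. The matrices $\Omega$ and $\Sigma$ are positive definite. The minimizer $\lambda^o$ of $L_n(\cdot,r_0)$ on $\mathcal B_n$ satisfies*

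$$\sqrt n(\lambda^o-\lambda_0)=Z_n+o_p(1),\qquad Z_n=-\Omega^{-1}n^{-1/2}\sum_{t=1}^n\dot l_t.$$

The convergence follows from the ergodic theorem and the bound $C\eta_t$ on derivatives, the terms with $t<\tau$ contributing $O_p(1)$. Positive definiteness holds because the lags have a joint density, both regimes have positive probability, and $(\varepsilon_t,\varepsilon_t^2-1)$ has a nonsingular covariance matrix. The $\dot l_t$ are square-integrable martingale differences, so $Z_n=O_p(1)$, and Taylor's formula gives the expansion.

**(F3)** *Let $\Phi$ be a bounded continuous function of $(N_t,\xi_t(\lambda_0),\nabla\xi_t(\lambda_0),h_t)$. The measure $A\mapsto E\{\Phi\chi_{tB}1(q_t\in A)\}$ has a density that is bounded on $[a,b]$, with one-sided limits $\gamma_BE_B^\pm\Phi$ at $r_{0B}$.*

The density at $y$ is $E\{\chi_{tB}f_{t-d}(y)E(\Phi\mid S_{t-d-1},y_{t-d}=y)\}$. Hold the state and the later innovations fixed, and let $y\to r_{0B}$ from one side. Under $P_B^\pm$, the later observations almost surely avoid both boundaries, and $N_t$ is finite. By induction on time, each later regime eventually agrees with that of the limiting path, and each later observation converges. Dominated convergence proves (F3).

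**Step 1: the local criterion.** Restrict $r$ to the window $r=r_0+z/n$ with $z\in[-H,H]^2\cap\mathcal Z$. Call $t$ a *visit* if $|q_t-r_{0B}|\le H/n$ for some $B$. Call it a *hit of type $B$* if also $\chi_{tB}=1$. A hit has position $n(q_t-r_{0B})$ and mark $(N_t,\xi_t(\lambda_0),\nabla\xi_t(\lambda_0))$. A *run* is a maximal stretch of consecutive times with $q_t\in[a,b]$.

By (5.3), the expected number of pairs of visits within one run is at most $Cn\sum_j\rho^jn^{-2}$. With probability tending to one, then, no run contains two visits. Likewise no visit precedes $\tau$, and no run containing a visit extends past $n$. We work on this event.

Within a run, the fitted and true regimes agree before the visit. At a visit $t$ we have $R_t(r,d)=1(q_t\le r_B)$, where $B$ is the label with $\chi_{tB}=1$. The regimes therefore separate exactly when $t$ is a hit with $q_t\in A_B(r)$. They then stay apart for $N_t$ further steps. Hence, for all $\lambda$,

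$$L_n(\lambda,r)=L_n(\lambda,r_0)+\sum_B\sum_t\chi_{tB}1\{q_t\in A_B(r)\}\,\xi_t(\lambda).\tag{5.9}$$

**Step 2: profiling to second order.** By (5.3), the sum of $\sum_{i\le N_t}\eta_{t+i}$ over all hits has bounded expectation. The first two derivatives of the double sum in (5.9) are thus $O_p(1)$, uniformly in $\lambda$ and $r$.

By (F2), the minimizer of $L_n(\cdot,r)$ on $\mathcal B_n$ is $\lambda^o+O_p(1/n)$, uniformly over the window. Expanding $\xi_t(\lambda^o)$ about $\lambda_0$ now gives, uniformly in $z$,

$$\min_{\lambda\in\mathcal B_n}L_n(\lambda,r_0+z/n)-L_n(\lambda^o,r_0)=\varphi_n(z)+n^{-1/2}\{Z_n'\Psi_n(z)+o_p(1)\}.\tag{5.10}$$

Here $\varphi_n$ and $\Psi_n$ are built from the hits as $\varphi$ and $\Psi$ are built from the Poisson points.

Call a hit or Poisson point of type $B$ *silent* if $J(r_{0B})=0$ and its mark has $N=0$. A silent Poisson point has $\xi=0$. At a silent hit $|J(q_t)|\le C/n$, so (5.2) gives

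$$\sum_{\text{silent hits}}|\xi_t(\lambda_0)|=O_p(1/n).\tag{5.11}$$

**Step 3: joint convergence of the hits and the score.** We use the principle of conditioning (Jakubowski, 1986), in a form that can be checked directly. Fix a vector $v$ and a bounded continuous function $g$ of type, position and mark. Write $g_t$ for its value at a hit $t$.

Divide time into blocks of length $k$. Keep a hit only if $t-d$ and $t+N_t$ lie in the same complete block. Since $P(t\text{ is a hit},\,N_t\ge i)\le C\rho^i/n$, the expected number of discarded hits is $O(1/k)+o(1)$.

For block $j$, let $V_j=n^{-1/2}\sum v'\dot l_t$, summed over the block, and let $G_j$ be the sum of $g_t$ over its kept hits. Both are known at the end of the block. Let $E_j$ denote conditional expectation at its start, and put $a_j=E_je^{\mathrm i(V_j+G_j)}-1$. This is a function of the state at the start of the block.

For fixed $k$, three facts hold uniformly in that state:

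- $E_jV_j=0$ and $|V_j|\le Cn^{-1/2}\sum\eta_t$, where $E\eta_t^2<\infty$;
- two kept hits occur with conditional probability $O(n^{-2})$;
- $E_j\{|V_j|1(\text{there is a kept hit})\}=O(n^{-3/2})$.

The last two follow from (5.3). Consequently

$$a_j=-\tfrac12E_jV_j^2+\sum_{t\text{ in block }j}E_j\{(e^{\mathrm ig_t}-1)1(t\text{ is a kept hit})\}+o(1/n)$$

uniformly, and $|a_j|\le C_k/n$.

The partial products of $e^{\mathrm i(V_j+G_j)}/(1+a_j)$ form a uniformly bounded martingale with mean one. By (F1), $\prod_j(1+a_j)-\exp(\sum_jEa_j)\to0$ in probability. Hence

$$E\exp\Big\{\mathrm i\sum_j(V_j+G_j)\Big\}=\exp\Big(\sum_jEa_j\Big)+o(1).$$

By (F3),

$$\sum_jEa_j=-\tfrac12v'\Sigma v+\sum_B\gamma_B\int_{-H}^HE_B^{\operatorname{sgn}z}\{e^{\mathrm ig(B,z,\cdot)}-1\}\,dz+O(1/k)+o(1).$$

Let $n\to\infty$ and then $k\to\infty$. The limit is the joint characteristic functional of a normal vector and independent marked Poisson processes. Therefore $Z_n$ and the marked hits converge jointly to $Z$ and the processes of Section 3.2, restricted to $[-H,H]$.

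**Step 4: the minimizer.** We first show that the mark $\xi$ of a non-silent point has no atoms.

Almost surely, such a point has an index $i\le N_t$ with $e_{t+i}(\Delta)>0$. If $J(r_{0B})\ne0$, take $i=0$, since the lags other than $q_t$ have a joint density. If $J(r_{0B})=0$, then $N_t\ge1$ and $J_*=0$. In this case take $i=1$, since $q_{t+1}$ has a density and $J$ has finitely many zeros.

Terms with $e_{t+i}(\Delta)=0$ vanish, so $\xi$ equals the partial sum up to the last index at which $e_{t+i}(\Delta)>0$. For each fixed $i$, on the event $e_{t+i}(\Delta)>0$, formula (5.1) shows that the partial sum up to $i$ is, given $\mathcal F_{t+i-1}$, a nonconstant polynomial in $\varepsilon_{t+i}$. It therefore takes any given value with probability zero, which proves the assertion.

The existence of such an index, together with (5.1), also shows that $E_B^\pm\xi>0$, because non-silent marks have positive probability. Moreover $E_B^\pm|\xi|<\infty$ by (5.3). Hence $\varphi(z)\to\infty$ almost surely as $|z|\to\infty$.

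At a silent point, the coordinate of $\dot\xi$ for the variance intercept of the first regime is $\pm(1-\varepsilon_t^2)/h_t$, which has no atoms. A nonempty signed sum of silent marks $\dot\xi$ is therefore almost surely nonzero. So is its inner product with the independent nondegenerate normal vector $Z$.

The Poisson points divide the plane into half-open rectangles on which $\varphi$ and $\Psi$ are constant. Since the marks are independent, almost surely:

- two rectangles separated by some non-silent point have different values of $\varphi$;
- two rectangles separated only by silent points have equal values of $\varphi$ and different values of $Z'\Psi$.

The rule defining $M$ thus selects exactly one of the rectangles that meet $\mathcal Z$.

Use a Skorokhod representation in Step 3, so that the finitely many hits converge with their marks. The limiting positions are distinct, so the same rectangles meet $\mathcal Z$ for large $n$. By (5.9), the profile criterion is constant on each rectangle. By (5.10) and (5.11), a comparison of the first kind is decided in the limit by $\varphi$, and one of the second kind by $Z'\Psi$. The smallest minimizer over the window therefore converges, jointly with $Z_n$, to the windowed version of $M$.

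By Theorem 1, $\hat\lambda\in\mathcal B_n$ and $\hat r$ lies in the window, with probability tending to one as $n\to\infty$ and then $H\to\infty$. On that event $\hat\lambda=\lambda^o+O_p(1/n)$. Also $M$ lies in the window with probability tending to one as $H\to\infty$. This proves the convergence.

In case (i) there are no silent points, so $Z$ plays no part in $M$.

In case (ii), the silent points of type $B$ form a Poisson process that is independent of $\varphi_B$ and has positive intensity on both half-lines. With positive probability, exactly one of them lies inside the minimizing interval of $\varphi_B$. By the symmetry of $Z$, the right-hand part of that interval is then selected with conditional probability $1/2$. ∎

### 5.4 Proof of Theorem 4

Put $b_n=n^{-1/(2\kappa+1)}$, so that $s_{nB}\asymp b_n$. Define

$$\mathbb L_n(\vartheta,z)=L_n(\lambda_0+\vartheta/\sqrt n,\ r_0+b_nz)-L_n(\lambda_0,r_0).$$

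Consider it on the box where all coordinates are at most $H$ in absolute value and $z_L\le z_U$. Let $A=[r_{0L}-Hb_n,\ r_{0L}+Hb_n]$.

With probability tending to one, $q_t\notin A$ for all $t\le\tau$. The terms with $t\le\tau$ therefore contribute $o_p(1)$ uniformly, and we omit them. A later misclassification requires $q_t\in A$, and then $e_t(\Delta)\le Cb_n^\kappa$.

**Tightness.** By (5.4), $D\le\delta=C/\sqrt n$ on the box, and subcubes of side $2H4^{-k}$ are $2^{-k}$-cells. Apply Lemma 1 to these partitions, as in the proof of Lemma 2.

For each $j$, the constant $\sigma$ does not depend on $n$, while the bound $\Gamma_{tj}$ for the whole box is at most $Cb_n^\kappa$. The truncation term in Lemma 1 is thus at most

$$C\sigma^2u_k^{-1}E\{\eta_t^21(C\eta_tb_n^\kappa>u_k)\}\to0.$$

The bounds for $k_0=0$ are summable in $j$. By dominated convergence,

$$\limsup_nE\max_{P\in\mathcal P_k}\operatorname{osc}_P\mathcal M_n\le C2^{-k}\sqrt{k+1}.$$

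The last inequality in (5.2), the Cauchy–Schwarz inequality and (5.6) give $\operatorname{osc}_P\mathcal K_n\le C2^{-k}$. So $\mathbb L_n$ has arbitrarily small oscillation on the cells of a suitable finite partition. Convergence of its finite-dimensional laws then implies weak convergence in the uniform norm (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6).

**Finite-dimensional laws.** Fix $(\vartheta,z)$ and put $\chi_t(z)=\sum_B\chi_{tB}1\{q_t\in A_B(r_0+b_nz)\}$. Unless both $q_t$ and $q_{t-1}$ lie in $A$, this is exactly the indicator of a misclassification at time $t$. Therefore

$$\mathbb L_n(\vartheta,z)=\mathbb L_n(\vartheta,0)+\sum_t\zeta_t(\lambda_0)\chi_t(z)+\sum_t\mathrm{rem}_t,$$

where (5.2) gives

$$
\begin{aligned}
|\mathrm{rem}_t|&\le C\eta_t1(q_t\in A)\{n^{-1/2}+b_n^\kappa1(q_{t-1}\in A)\},\\
|E(\mathrm{rem}_t\mid\mathcal F_{t-1})|&\le C\,1(q_t\in A)\{n^{-1/2}b_n^\kappa+n^{-1}+b_n^{2\kappa}1(q_{t-1}\in A)\}.
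\end{aligned}
$$

By (5.3), the martingale part of $\sum_t\mathrm{rem}_t$ has variance $O(b_n)$, and its predictable part has absolute mean $O(b_n^{1/2})$. The remainder is thus negligible. By (F2),

$$\mathbb L_n(\vartheta,0)=-\vartheta'\Omega Z_n+\tfrac12\vartheta'\Omega\vartheta+o_p(1).$$

For $q_t\in A$, put $x_t=q_t-r_{0L}$. By (5.1), the conditional mean of $\zeta_t(\lambda_0)$ and its centred part are, respectively,

$$x_t^{2\kappa}\Big(\frac{c_1^2}{h_t}+\frac{c_2^2}{2h_t^2}\Big)+o(b_n^{2\kappa}),\qquad(2R_t-1)x_t^\kappa\Big\{\frac{2c_1\varepsilon_t}{\sqrt{h_t}}+\frac{c_2(\varepsilon_t^2-1)}{h_t}\Big\}+o(b_n^\kappa)\eta_t,$$

with uniform error terms. For any bounded continuous $\Phi$ and any interval $I\subset[-H,H]$,

$$\sum_t\chi_{tB}x_t^{2\kappa}\Phi(h_t)1(x_t/b_n\in I)\to\gamma_BE_B\Phi(h_t)\int_Iz^{2\kappa}dz\quad\text{in probability.}\tag{5.12}$$

To see this, subtract from each term its conditional expectation given $\mathcal F_{t-d-1}$. The sum of the differences has variance $O(nb_n^{4\kappa+1})=o(1)$. The conditional expectations have the form $g_n(S_{t-d-1})/n$ with uniformly bounded $g_n$, so (F1) and (F3) apply.

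Since $h_t\ge c$, (5.12) identifies the limiting drift and predictable covariances of $\sum_t\zeta_t(\lambda_0)\chi_t(z)$. Terms belonging to different boundaries, or to disjoint intervals, are orthogonal. Their predictable covariance with $n^{-1/2}\sum_t\dot l_t$ is $O_p(n^{1/2}b_n^{\kappa+1})=o_p(1)$. The Lindeberg condition holds because the coefficients of $\varepsilon_t$ and $\varepsilon_t^2-1$ tend to zero uniformly. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now yields

$$\mathbb L_n(\vartheta,z)\Rightarrow-\vartheta'\Omega Z+\tfrac12\vartheta'\Omega\vartheta+\sum_B\{\bar\mu_B|z_B|^{2\kappa+1}+\sigma_BW_B(z_B^{2\kappa+1})\},$$

with $Z,W_L,W_U$ independent.

**The minimizer.** Both $\bar\mu_B$ and $\sigma_B$ are positive, so the limit is continuous and tends to infinity at infinity. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). The minimizer over $\{z_L\le z_U\}$ is therefore unique, and the minimizer in $\vartheta$ is $Z$.

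The rescaled estimator is tight by Theorem 1. Together with weak convergence on compact sets and uniqueness of the limiting minimizer, this gives convergence of the minimizers (van der Vaart and Wellner, 1996, Theorem 3.2.2). ∎

## References

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Annals of Statistics* 21, 520–533.

Chan, K. S. and R. S. Tsay (1998). Limiting properties of the least squares estimator of a continuous threshold autoregressive model. *Biometrika* 85, 413–426.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hansen, B. E. (2000). Sample splitting and threshold estimation. *Econometrica* 68, 575–603.

Hidalgo, J., H. Lee, J. Lee and M. H. Seo (2023). Minimax risk in estimating kink threshold and testing continuity. *Advances in Econometrics* 45A.

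Hidalgo, J., J. Lee and M. H. Seo (2019). Robust inference for threshold regression models. *Journal of Econometrics* 210, 291–309.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Annals of Probability* 14, 902–915.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Li, D., S. Ling and J.-M. Zakoïan (2015). Asymptotic inference in multiple-threshold double autoregressive models. *Journal of Econometrics* 189, 415–427.

Li, D., S. Ling and R. Zhang (2016). On a threshold double autoregressive model. *Journal of Business and Economic Statistics* 34, 68–80.

Li, G., B. Guan, W. K. Li and P. L. H. Yu (2015). Hysteretic autoregressive time series models. *Biometrika* 102, 717–723.

Ling, S. (2004). Estimation and testing stationarity for double-autoregressive models. *Journal of the Royal Statistical Society, Series B* 66, 63–78.

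Ling, S. (2007). A double AR($p$) model: structure and estimation. *Statistica Sinica* 17, 161–175.

Liu, Z. (2018). On buffered double autoregressive time series models. arXiv:1810.11746.

Meyn, S. P. and R. L. Tweedie (1993). *Markov Chains and Stochastic Stability*. Springer.

Nishiyama, Y. (2000). Weak convergence of some classes of martingales with jumps. *Annals of Probability* 28, 685–712.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* 15, 897–919.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, Y. and S. Ling (2017). Inference for heavy-tailed and multiple-threshold double autoregressive models. *Journal of Business and Economic Statistics* 35, 318–333.
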